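# Acceleration down to the Noise Floor: Small Gradients from Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly the gradient of a smooth convex function can be made small when every gradient evaluation carries an adversarial error of norm at most $\delta$. We give a deterministic method that uses $O(T)$ evaluations and returns a point with gradient norm $O(LD/T^2+\delta)$, where $L$ is the smoothness constant and $D$ the initial distance to a minimizer. Both terms are optimal. For monotone equations and nonexpansive maps, the same method attains the optimal bound $O(LD/T+\delta)$. We then show that the constant multiplying $\delta$ cannot approach one. For every $\gamma<1$ there is $\eta>0$ such that reaching $(1+\eta)\delta$ takes more than $\kappa^\gamma$ queries at condition number $\kappa$, even with randomization. The trade-off between speed and bias is therefore real, but confined to a constant-factor window above the noise level.

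## 1. Introduction

We study the problem of finding a point $\hat x$ with

$$\|\nabla f(\hat x)\|\le\epsilon,\qquad\text{given an oracle } g \text{ with }\ \|g(x)-\nabla f(x)\|\le\delta. \tag{1}$$

Here $f$ is convex and $L$-smooth. The errors are arbitrary, so averaging does not remove them.

Yang et al. (2026) use this oracle to analyze local updates in decentralized optimization, where an approximate local solve gives an inexact gradient of the dual function. Their analysis trades contraction rate against bias. For $\mu$-strongly convex $f$, they show that accelerated gradient descent (AGD) keeps its rate until the objective gap is $O(\delta^2/\mu)$.

In a dual method, however, the consensus violation is the *gradient* of the dual function. An objective gap of $\delta^2/\mu$ bounds the gradient only by $O(\sqrt\kappa\,\delta)$, where $\kappa=L/\mu$.

The natural target is $\|\nabla f(\hat x)\|=O(\delta)$. It says that $\hat x$ exactly minimizes $f-\langle v,\cdot\rangle$ for some $\|v\|=O(\delta)$, and the oracle can already conceal any such perturbation with $\|v\|\le\delta$. Numerical analysts call this backward stability. It implies the $O(\delta^2/\mu)$ bound, and one query certifies it. Gradient descent meets this target, but at the unaccelerated rate. This leads to our question:

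> *Can the gradient be driven to the noise level at the accelerated rate, or must a faster method accept a larger bias?*

### 1.1. Our Contributions

**Optimal rate and optimal floor together.** Algorithm 1 reaches gradient norm $O(\delta)$ at the optimal exact-gradient rate, with no logarithmic loss in either (Theorem 2.2). It does not need to know $\delta$ or $D$. The analysis uses only monotonicity, so it also covers saddle-point and fixed-point problems.

**A phase transition.** As the target approaches $\delta$, the optimal exponent of $\kappa$ rises from $1/2$ to $1$ (Theorem 2.4). Near the floor, gradient descent is almost optimal among all randomized algorithms.

**Decentralized optimization.** With $\delta$-accurate local solves, a dual method reaches consensus error $O(\delta)$ and objective gap $O(L\delta^2)$ at near-optimal communication cost (Corollary 2.5).

These are complexity results. The constants in Algorithm 1 are very large, and we do not determine the exact location of the transition.

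*Table 1.* Guarantees for $\mu$-strongly convex $f$. Query counts omit logarithms of $\kappa$ and $\|\nabla f(x^0)\|/\delta$.

| Algorithms | Queries | Bound on $\Vert\nabla f(\hat x)\Vert$ |
|---|---|---|
| Gradient descent, random iterate | $\kappa/\eta$ | $(1+\eta)\delta$ in expectation |
| Inexact-AGD (Yang et al., 2026) | $\sqrt\kappa$ | $O(\sqrt\kappa\,\delta)$ |
| Recursive regularization, standard analysis | $\sqrt\kappa$ | $O(\delta\log\kappa)$ |
| **Algorithm 1** | $\sqrt\kappa$ | $O(\delta)$ |
| **Lower bound**, any $\gamma<1$ | $>\kappa^\gamma$ | below $(1+\eta_\gamma)\delta$ |

### 1.2. Related Work

**Inexact gradients.** Schmidt et al. (2011) and Devolder et al. (2014) quantify error accumulation in accelerated methods. Accelerated convergence to an objective gap $O(\delta^2/\mu)$ appears in Yang et al. (2026), Gaucher et al. (2026) and Vasin et al. (2026). Vasin & Gasnikov (2026) show that a fixed *relative* error rules out full acceleration. Shyam & Bullins (2026) study stationarity under biased oracles without convexity.

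**Small gradients.** With exact oracles, the optimal rates are $LD/T^2$ and $\sqrt{L\Delta}/T$, where $\Delta$ is the initial objective gap (Nemirovsky, 1992; Kim & Fessler, 2021; Carmon et al., 2021). For nonexpansive maps and monotone equations the rate is $LD/T$ (Lieder, 2021; Yoon & Ryu, 2021).

The closest method to ours is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023; Chen & Luo, 2024). It has logarithmically many stages, and under (1) each stage adds $O(\delta)$ to its gradient bound. We know of no earlier accelerated method with floor $O(\delta)$.

**Tools.** Our inner update is the hybrid proximal extragradient step of Solodov & Svaiter (1999). The covariance inequality we use is a form of the transportation formula of Burachik et al. (1999). The random rotation in the lower bound follows Woodworth & Srebro (2016) and Carmon et al. (2020). The new ingredients are a weighted recursion with a martingale analysis, and the hard function of Appendix C.

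## 2. Small Gradients with an Inexact Oracle

**Notations.** Norms are Euclidean, or Frobenius for matrices. The initial point is $x^0$, and $C$ denotes a universal constant.

**Assumption 2.1.** The operator $G:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and has a zero within distance $D$ of $x^0$. A query at $x$ returns $g(x)$ with $\|g(x)-G(x)\|\le\delta$. The error may depend on the whole history.

In the *convex case*, $G=\nabla f$ and $\Delta=f(x^0)-\min f$.

### 2.1. Branching Regularization

Each call of our method works on a regularized equation

$$G(x)+\lambda(x-y)=0. \tag{2}$$

It receives a starting point $z$ and a weight $w$. It returns an estimate $x$ of the solution and an estimate $m$ of $G$ there. The routine $\mathrm{Base}(\lambda,y,z)$ is a standard solver for (2), specified in Lemma 3.1.

---

**Algorithm 1** Branching Regularization

**Input:** $x^0$, $L$, and $\lambda_0\in(0,L)$. Set $\alpha=1/64$, $N=256$, $n=N^2$.

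**Procedure** $\mathrm{Solve}(\lambda,y,z,w)$:

1. If $\lambda\ge L$ or $w\sqrt{\lambda/\lambda_0}\le2^{-18}$, compute $x=\mathrm{Base}(\lambda,y,z)$ and return $(x,\lambda(y-x))$.
2. Set $z_1=z$. For $k=1,\dots,n$, make a *side call* and update:
$$(x_k,m_k)=\mathrm{Solve}\Big((N+1)\lambda,\ \frac{y+Nz_k}{N+1},\ z_k,\ \frac{\alpha w}{n}\Big),\qquad z_{k+1}=z_k-\frac{m_k+\lambda(x_k-y)}{N\lambda}.$$
3. Let $(x',m')=\frac1n\sum_k(x_k,m_k)$, and make the *main call*
$$(x_*,m_*)=\mathrm{Solve}\Big(2\lambda,\ \frac{y+x'}2,\ x',\ (1-\alpha)w\Big).$$
4. Return $\alpha(x',m')+(1-\alpha)(x_*,m_*)$.

**Output:** Run $\mathrm{Solve}(\lambda_0,x^0,x^0,1)$. Query $g$ at every point computed in step 1 with $\lambda\ge L$. Output the point $\hat x$ with the smallest $\|g(\hat x)\|$.

---

**Comparison with other algorithms.** If step 2 were replaced by one call to Base, this would be recursive regularization. The adversary could then spend a separate error $\delta$ on each stage. In Algorithm 1, each stage obtains its information from recursive calls that usually run to the finest scale. The same evaluations serve all scales, so the adversary must divide its error among them.

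### 2.2. Convergence

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $T\ge2$.*

*(a) In the convex case, Algorithm 1 with $\lambda_0=L/T^2$ makes $O(T)$ queries, and*

$$\|\nabla f(\hat x)\|\le C\Big(\min\Big\{\frac{LD}{T^2},\frac{\sqrt{L\Delta}}T\Big\}+\delta\Big).$$

*(b) In general, Algorithm 1 with $\lambda_0=L/T$ makes $O(T)$ queries, and $\|G(\hat x)\|\le C(LD/T+\delta)$.*

The rates match the exact-oracle lower bounds cited above. The term $\delta$ is necessary when $\delta\le LD$. Indeed, the zero oracle is valid for both $\delta$-Lipschitz Huber functions on $\mathbb R$ centered at $\pm D$, and at every point one of them has a derivative of magnitude $\delta$.

Part (b) applies to $G=I-P$ for any nonexpansive map $P$ with a fixed point. It gives fixed-point residual $O(\delta)$ after $O(1+D/\delta)$ inexact evaluations.

**Corollary 2.3.** *If $f$ is $\mu$-strongly convex, restarting Algorithm 1 gives $\|\nabla f(\hat x)\|\le\epsilon+C\delta$ after $O\big(\sqrt\kappa\log(2+\|\nabla f(x^0)\|/\epsilon)\big)$ queries.*

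One might hope to bring the constant in front of $\delta$ close to one, as gradient descent does. Its step $x^+=x-g(x)/L$ satisfies

$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2-\delta^2}{2L},$$

so a random iterate has $\mathbb E\|\nabla f\|^2\le\delta^2+2L\Delta/T$. No accelerated method can do the same.

**Theorem 2.4.** *For every $\gamma<1$ there are $\eta>0$ and $\kappa_0$ with the following property. Let $L,\delta>0$ and $\kappa\ge\kappa_0$, and let the dimension be sufficiently large. For every randomized algorithm making at most $\kappa^\gamma$ queries, there are an $L$-smooth, $(L/\kappa)$-strongly convex $f$ and an oracle satisfying (1) such that*

$$\|\nabla f(x^0)\|\le2\delta\qquad\text{and}\qquad\mathbb E\|\nabla f(\hat x)\|\ge(1+\eta)\delta.$$

These instances have $LD/\delta\le2\kappa$ and $L\Delta/\delta^2\le2\kappa$. The transition therefore also occurs in both parametrizations of Theorem 2.2(a).

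### 2.3. Extension to Decentralized Optimization

Let $F=\frac1M\sum_mF_m$, where each $F_m$ is $L$-smooth and $\mu$-strongly convex. Clients communicate through a symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and norm $1-p<1$ on $\mathbf 1^\perp$. Given $\zeta$, client $m$ can compute a point within distance $\delta$ of $\arg\min_x\{F_m(x)-\langle\zeta,x\rangle\}$.

**Corollary 2.5.** *With $\widetilde O(\sqrt\kappa)$ local solves each and $\widetilde O(\sqrt{\kappa/p})$ communication rounds, the clients obtain points $\hat x_m$, with mean $\bar x$, such that*

$$\frac1M\sum_m\|\hat x_m-\bar x\|^2\le C(\epsilon+\delta)^2,\qquad F(\bar x)-\min F\le CL(\epsilon+\delta)^2.$$

Here $\widetilde O$ hides logarithms of $M$ and of the initial disagreement divided by $\epsilon$. An error of order $L\delta^2$ is unavoidable even with one client.

## 3. Analysis Framework

The calls of Solve form a finite tree with root $\varnothing$. Node $v$ has arguments $(\lambda_v,y_v,z_v,w_v)$ and returns $(x_v,m_v)$. The weights of its children sum to $w_v$, so the leaf weights form a probability distribution.

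We write $\mathbb E_c$ for the average over the children $c$ of $v$, with weights $w_c/w_v$. Step 4 says that $(x_v,m_v)=\mathbb E_c(x_c,m_c)$. A leaf $\ell$ is *fine* if $\lambda_\ell\ge L$.

**Lemma 3.1.** *Let $q$ solve (2). There is a routine $\mathrm{Base}(\lambda,y,z)$ whose output satisfies*

$$\|x-q\|\le2^{-19}\|z-q\|+20\delta/\lambda.$$

*It makes $O(1+\sqrt{L/\lambda})$ queries in the convex case and $O(1+L/\lambda)$ in general.*

**Lemma 3.2.** *The fine leaves have total weight at least $1/2$, and $\sum_\ell(1+\sqrt{L/\lambda_\ell})=O(\sqrt{L/\lambda_0})$.*

Define the *residual* and the *displacement* of a node by

$$\rho_v=m_v+\lambda_v(x_v-y_v),\qquad d_v=\lambda_v(x_v-z_v).$$

Leaves have zero residual. At an internal node, put

$$K_v=\lambda_v\mathbb E_c\langle x_c-x_v,m_c-m_v\rangle,\qquad S_v=\lambda_v^2\,\mathbb E_c\|x_c-x_v\|^2.$$

**Lemma 3.3.** *Whatever its children return, every internal node satisfies*

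$$K_v+S_v+\frac\alpha2\|\rho_v\|^2+\frac1{4N}\mathbb E_c\|d_c\|^2\le\Big(\frac\alpha2-\frac{\alpha^2}8\Big)\mathbb E_c\|\rho_c\|^2+\frac1{8N}\|d_v\|^2.$$

**Theorem 3.4.** *Let $q^\circ$ solve (2) at the root, and let $r^\circ=G(q^\circ)=\lambda_0(x^0-q^\circ)$. Then*

$$\sum_{\ell\ \mathrm{fine}}w_\ell\|G(x_\ell)\|^2\le C(\|r^\circ\|+\delta)^2.$$

### 3.1. Proof Sketches for Theorems 2.2 and 2.4

**Proof sketch for Theorem 2.2.** Monotonicity makes the covariance between points and their true operator values nonnegative. Lemma 3.3, summed over the tree, makes the observed covariance negative, up to a term at the root. Only the oracle errors can account for the difference.

Along a random path, the conditional means of the leaf error form a martingale. Its increments are orthogonal, so their total energy is bounded by the mean squared error of one leaf, whatever the depth. This removes the logarithm. Lemma 3.2 shows that truncation keeps the tree small while leaving half of the weight on fine leaves. Appendix B gives the proof.

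**Proof sketch for Theorem 2.4.** We build a function whose gradient solves an inventory problem. After $k-1$ queries, the algorithm can influence only decisions made before time $k$. The optimal plan then sells all remaining stock at time $k$, and this sale appears in the gradient.

To make the gradient small, the algorithm must arrange for the stock to be sold gradually. But stock that is held produces new stock, and every sale incurs tolls at all time scales. Exhausting the stock leaves a fixed excess of tolls in the gradient, beyond what the oracle hides. Appendix C gives the proof.

## 4. Conclusion

With biased gradients, acceleration is compatible with backward stability. It costs a constant factor in the error floor, and some such cost is unavoidable. Two questions remain: the smallest multiple of $\delta$ reachable at the accelerated rate, and whether a practical method attains Theorem 2.2.

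## A. Proofs for Preliminaries

**Proof of Lemma 3.1.** The operator in (2) is $\lambda$-strongly monotone and $L'$-Lipschitz, where $L'=L+\lambda$.

In the convex case it is the gradient of a function $\phi$. We use Proposition 2 of Schmidt et al. (2011). It states that AGD started at $z$, with step $1/L'$, momentum $(k-1)/(k+2)$ and gradient errors $e_i$, satisfies

$$\phi(x_k)-\phi(q)\le\frac{2L'}{(k+1)^2}\Big(\|z-q\|+\frac2{L'}\sum_{i\le k}i\|e_i\|\Big)^2.$$

Take $k=\lceil4\sqrt{L'/\lambda}\rceil\le5\sqrt{L'/\lambda}$. Strong convexity gives $\|x_k-q\|\le\frac12\|z-q\|+10\delta/\lambda$. Nineteen consecutive runs prove the claim.

In general, use extragradient with step $s=1/(4L')$. An exact step from $z$ to $z^+$, with intermediate point $\tilde z$, obeys the standard inequality

$$\|z^+-q\|^2\le\|z-q\|^2-\tfrac{15}{16}\|z-\tilde z\|^2-2s\lambda\|\tilde z-q\|^2\le(1-s\lambda)\|z-q\|^2.$$

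Oracle errors move $z^+$ by at most $5s\delta/4$. After $k$ steps, the distance to $q$ is at most $(1-s\lambda/2)^k\|z-q\|+5\delta/(2\lambda)$. Take $k=\lceil112L'/\lambda\rceil$. ∎

**Proof of Lemma 3.2.** Let $\xi_v=w_v\sqrt{\lambda_v/\lambda_0}$. A main call multiplies $\xi$ by $\frac{63}{64}\sqrt2>1.39$. A side call multiplies it by $2^{-22}\sqrt{257}>2^{-18}$. Since

$$\tfrac{63}{64}(1.39)^{-1/18}+\tfrac1{64}\cdot2<1,$$

we have $\mathbb E_c\,\xi_c^{-1/18}\le\xi_v^{-1/18}$. Hence $\sum_\ell w_\ell\xi_\ell^{-1/18}\le1$. A leaf that is not fine has $\xi_\ell^{-1/18}\ge2$, which proves the first claim.

The parent of a leaf has $\xi>2^{-18}$ and $\lambda<L$. Thus $\xi_\ell>2^{-36}$ and $\lambda_\ell<257L$, so

$$1+\sqrt{L/\lambda_\ell}\le18\sqrt{L/\lambda_\ell}\le18\cdot2^{36}\,w_\ell\sqrt{L/\lambda_0}.$$

Summing over the leaves proves the second claim. ∎

## B. Proofs for Branching Regularization

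**Proof of Lemma 3.3.** Write $\lambda=\lambda_v$ and $\bar\alpha=1-\alpha$. For a child $c$, put

$$a_c=m_c+\lambda(x_c-y_v),\qquad b_c=(\lambda_c-\lambda)(x_c-z_c).$$

The choice of $y_c$ gives $\rho_c=a_c+b_c$. For side children, $b_k=\frac N{N+1}d_k$. For the main child, $b_*=\lambda(x_*-x')=d_*/2$.

Let "avg" denote the mean over side children, and let $a'=\operatorname{avg}a_k$. Then $\rho_v=\alpha a'+\bar\alpha a_*$, and

$$K_v+S_v=\lambda\mathbb E_c\langle x_c-x_v,a_c\rangle=\alpha\lambda\operatorname{avg}\langle x_k-x',a_k\rangle+\alpha\bar\alpha\langle b_*,a_*-a'\rangle. \tag{3}$$

*Side calls.* We have $a_k=N\lambda(z_k-z_{k+1})$ and $b_k=N\lambda(x_k-z_k)$. Therefore

$$2N\lambda\langle x_k-x',a_k\rangle=N^2\lambda^2\big(\|z_k-x'\|^2-\|z_{k+1}-x'\|^2\big)+\|\rho_k\|^2-\|b_k\|^2.$$

Put $u=\lambda(z_1-x')$ and $u^+=\lambda(z_{n+1}-x')$. Since $n=N^2$, telescoping gives $a'=(u-u^+)/N$ and

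$$\lambda\operatorname{avg}\langle x_k-x',a_k\rangle=\frac1{2N}\big(\|u\|^2-\|u^+\|^2+\operatorname{avg}\|\rho_k\|^2-\operatorname{avg}\|b_k\|^2\big). \tag{4}$$

*Main call.* Young's inequality gives

$$\|\rho_v\|^2\le\bar\alpha(1-\tfrac\alpha2)\|a_*\|^2+\|a'\|^2,\qquad-\langle b_*,a'\rangle\le\tfrac18\|b_*\|^2+2\|a'\|^2.$$

Also $2\langle b_*,a_*\rangle=\|\rho_*\|^2-\|a_*\|^2-\|b_*\|^2$ and $\|a_*\|^2\ge\frac12\|\rho_*\|^2-\|b_*\|^2$. Together these give

$$\alpha\bar\alpha\langle b_*,a_*-a'\rangle+\frac\alpha2\|\rho_v\|^2\le\bar\alpha\Big(\frac\alpha2-\frac{\alpha^2}8\Big)\|\rho_*\|^2-\alpha\bar\alpha\Big(\frac38-\frac\alpha4\Big)\|b_*\|^2+\frac{5\alpha}2\|a'\|^2. \tag{5}$$

*Combining.* Insert (4) and (5) into (3). Since $\frac52\|a'\|^2\le\frac1{2N}(\|u\|^2+\|u^+\|^2)$, the terms in $u^+$ cancel. Since $u=-d_v+\bar\alpha b_*$, the terms in $u$ total

$$\frac\alpha N\|u\|^2\le\frac{2\alpha}N\big(\|d_v\|^2+\bar\alpha\|b_*\|^2\big).$$

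We now compare coefficients, using $\alpha=4/N$.

- The terms in $b_*$ total at most $-\frac{\alpha\bar\alpha}4\|b_*\|^2=-\frac{\bar\alpha}{4N}\|d_*\|^2$.
- The terms in $b_k$ total at most $-\frac\alpha{4N}\operatorname{avg}\|d_k\|^2$.
- The coefficient of $\operatorname{avg}\|\rho_k\|^2$ is $\frac\alpha{2N}\le\alpha(\frac\alpha2-\frac{\alpha^2}8)$.
- The coefficient of $\|d_v\|^2$ is $\frac{2\alpha}N\le\frac1{8N}$. ∎

**Proof of Theorem 3.4.** For a leaf $\ell$, let $q_\ell$ be the exact solution of its equation (2), and set

$$r_\ell=G(q_\ell),\qquad h_\ell=q_\ell-x_\ell,\qquad e_\ell=m_\ell-r_\ell=\lambda_\ell h_\ell.$$

Extend $q,r,h,e$ to internal nodes by averaging: $q_v=\mathbb E_cq_c$, and so on.

Consider families of vectors indexed by all nodes, with inner product $\sum_cw_c\langle\cdot,\cdot\rangle$. For a node $c$ with parent $v$, define

$$\mathbf X_c=\lambda_v(x_c-x_v),\quad\mathbf M_c=m_c-m_v,\quad\mathbf H_c=\lambda_v(h_c-h_v),\quad\mathbf E_c=e_c-e_v.$$

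At the root, put $j=\lambda_0(x_\varnothing-q^\circ)$ and define

$$\mathbf X_\varnothing=\tfrac\alpha2j,\quad\mathbf M_\varnothing=m_\varnothing-r^\circ,\quad\mathbf H_\varnothing=\tfrac\alpha2\lambda_0h_\varnothing,\quad\mathbf E_\varnothing=e_\varnothing.$$

**Part I: Error energy.** Orthogonality of martingale increments gives

$$\|\mathbf M\|^2=\sum_\ell w_\ell\|m_\ell-r^\circ\|^2,\qquad\|\mathbf E\|^2=\sum_\ell w_\ell\|e_\ell\|^2=:\sigma^2.$$

Since $\lambda$ at least doubles along each edge, Jensen's inequality gives

$$\|\mathbf H\|^2\le\sum_\ell w_\ell\|e_\ell\|^2\Big(\frac{\alpha^2}4+\sum_{v\text{ above }\ell}\frac{\lambda_v^2}{\lambda_\ell^2}\Big)\le\sigma^2.$$

**Part II: Monotonicity.** Let $V_v$ be the mean of $\langle q_\ell-q_v,r_\ell-r_v\rangle$ over a random leaf below $v$. It equals half the mean of $\langle q_\ell-q_{\ell'},r_\ell-r_{\ell'}\rangle$ over two independent such leaves. Hence $V_v\ge0$.

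The law of total covariance gives $\mathbb E_c\langle q_c-q_v,r_c-r_v\rangle=V_v-\mathbb E_cV_c$. Therefore

$$\sum_{v\text{ internal}}w_v\lambda_v\mathbb E_c\langle q_c-q_v,r_c-r_v\rangle=\lambda_0V_\varnothing+\sum_{c\ne\varnothing}w_c(\lambda_c-\lambda_{\mathrm{parent}(c)})V_c\ge\lambda_0V_\varnothing.$$

Averaging $\langle q_\ell-q^\circ,r_\ell-r^\circ\rangle\ge0$ over the leaves gives $\langle q_\varnothing-q^\circ,r_\varnothing-r^\circ\rangle\ge-V_\varnothing$. Add $\alpha\lambda_0/2$ times this inequality to the last display. The result is $\langle\mathbf X+\mathbf H,\mathbf M-\mathbf E\rangle\ge0$, so

$$\langle\mathbf X,\mathbf M\rangle\ge-\sigma\big(\|\mathbf X\|+\|\mathbf M\|+\sigma\big). \tag{6}$$

**Part III: Summing over the tree.** Let

$$S=\sum_{v\text{ internal}}w_vS_v,\qquad R=\sum_{c\ne\varnothing}w_c\|\rho_c\|^2,\qquad J=\sum_{c\ne\varnothing}w_c\|d_c\|^2.$$

Sum Lemma 3.3 with weights $w_v$. As leaves have zero residual,

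$$\sum_vw_vK_v+S+\frac\alpha2\|\rho_\varnothing\|^2+\frac{\alpha^2}8R+\frac J{8N}\le\frac{\|d_\varnothing\|^2}{8N}.$$

At the root, $d_\varnothing=j-r^\circ$ and $\mathbf M_\varnothing=\rho_\varnothing-j$. Thus

$$\frac{\|d_\varnothing\|^2}{8N}\le\frac\alpha{16}\big(\|j\|^2+\|r^\circ\|^2\big),\qquad\langle\mathbf X_\varnothing,\mathbf M_\varnothing\rangle\le\frac\alpha4\big(\|\rho_\varnothing\|^2-\|j\|^2\big).$$

Put $Z^2=S+R+J+\|\rho_\varnothing\|^2+\|j\|^2$. Since $\alpha^2/8=2^{-15}$, we obtain

$$\langle\mathbf X,\mathbf M\rangle+2^{-15}Z^2\le\|r^\circ\|^2. \tag{7}$$

**Part IV: Conclusion.** Clearly $\|\mathbf X\|\le Z$. For $c\ne\varnothing$ we have $\mathbf M_c=(a_c-\rho_v)-\mathbf X_c$, and

$$\mathbb E_c\|a_c-\rho_v\|^2\le\mathbb E_c\|a_c\|^2\le2\mathbb E_c\big(\|\rho_c\|^2+\|d_c\|^2\big).$$

Hence $\|\mathbf M\|\le2Z$. Now (6) and (7) give $2^{-15}Z^2\le\|r^\circ\|^2+3\sigma Z+\sigma^2$, and so

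$$Z\le2^{17}(\|r^\circ\|+\sigma).$$

Lemma 3.1 gives $\|e_\ell\|\le2^{-19}(\|d_\ell\|+\|e_\ell\|)+20\delta$. Therefore $\sigma\le2^{-18}Z+40\delta$. It follows that $Z$ and $\sigma$ are both $O(\|r^\circ\|+\delta)$.

At a fine leaf, $L\|h_\ell\|\le\|e_\ell\|$, so

$$\|G(x_\ell)\|\le\|r^\circ\|+\|m_\ell-r^\circ\|+2\|e_\ell\|.$$

By Part I, the weighted $\ell^2$ norm of the right side is at most $\|r^\circ\|+2Z+2\sigma$. ∎

**Proof of Theorem 2.2.** By Theorem 3.4 and Lemma 3.2, some fine leaf has $\|G(x_\ell)\|=O(\|r^\circ\|+\delta)$. Selecting by observed norm loses at most $2\delta$.

If $x^\star$ is a zero of $G$, monotonicity gives $\langle x^0-q^\circ,q^\circ-x^\star\rangle\ge0$. Hence $\|r^\circ\|\le\lambda_0D$. In the convex case we also have $\Delta\ge f(x^0)-f(q^\circ)\ge\|r^\circ\|^2/\lambda_0$. This proves both error bounds.

Lemmas 3.1 and 3.2 give $O(\sqrt{L/\lambda_0})$ queries in the convex case. In general they give $O(L/\lambda_0)$, because $L/\lambda_\ell\le\sqrt{L/\lambda_0}\sqrt{L/\lambda_\ell}$. ∎

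**Proof of Corollary 2.3.** Apply Theorem 2.2(a) with $D=\|\nabla f(x^0)\|/\mu$ and $T=\lceil\sqrt{2C\kappa}\rceil$. Each run halves the gradient norm, up to an additive $C\delta$. ∎

**Proof of Corollary 2.5.** Chebyshev acceleration (Scaman et al., 2017) gives a polynomial $B$ in $W$, of degree $O(p^{-1/2})$, with $B\mathbf 1=0$ and spectrum in $[1/2,1]$ on $\mathbf 1^\perp$. On matrices $Y$ with $\mathbf 1^\top Y=0$, define

$$\phi(Y)=\sum_mF_m^*((BY)_m).$$

This function is $(1/\mu)$-smooth and $1/(4L)$-strongly convex. Its gradient is $BX$, where row $x_m$ of $X$ is the exact local solution for $\zeta_m=(BY)_m$. The local solvers thus provide an oracle with error at most $\sqrt M\delta$.

Corollary 2.3 gives $\|BX\|\le\sqrt M(\epsilon+C\delta)$. The norms needed for selection can be summed over a spanning tree. The diameter is $O(p^{-1/2}\log M)$, since a Chebyshev polynomial of that degree in $W$ has only positive entries.

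Let $\hat x_m$ be the computed local solutions at the final $Y$. The spectrum of $B$ gives the consensus bound, and it also gives $\frac1M\sum_m\|\bar x-x_m\|^2=O((\epsilon+\delta)^2)$. Finally, $\nabla F_m(x_m)=\zeta_m$ and $\sum_m\zeta_m=0$. Smoothness and convexity then yield

$$F(\bar x)-\min F\le\frac L{2M}\sum_m\|\bar x-x_m\|^2.\qquad∎$$

## C. Proofs for the Lower Bound

Notation in this appendix is independent of Appendix B. Fix $a\in(0,1/8]$ with $(1+7a)\gamma<1$, and set

$$c_a=\frac{a^2}{32},\qquad m=\Big\lceil\frac{\log_2(1/c_a)+2}a\Big\rceil,\qquad\theta=\frac1{2m+2},\qquad\eta_0=\frac{a\theta^2}4.$$

Let $T=2^U$ with $U\ge m$, and let $\beta^2=1/(2U+2)$. An *interval* is a dyadic subinterval of $[T]=\{1,\dots,T\}$. Each time $t$ lies in $U+1$ intervals.

### C.1. The Hard Function

We first define a finite tree of *lots*. Lot $v$ has a set of consecutive times $I_v$ and a number $W_v>0$. For $t\ge\min I_v$, its age and its rate are

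$$\tau_v(t)=\max\{|I_v|,\ t-\min I_v+1\},\qquad W_v(t)=W_v\big(|I_v|/\tau_v(t)\big)^{1+a}.$$

Its *life* is $\mathcal L_v=\{t\in[T]:t\ge\min I_v,\ W_v(t)\ge1\}$.

The root $o$ has $I_o=\{1-T,\dots,0\}$ and $W_o=T^{7a}$. For each interval $I\subseteq\mathcal L_v$ lying to the right of $I_v$, lot $v$ has a child $c$ with

$$I_c=I,\qquad W_c=c_aW_v(\max I)\big(|I|/\tau_v(\max I)\big)^a.$$

These rates satisfy

$$\sum_{t\in\mathcal L_v}W_v(t)\le\frac2aW_v|I_v|,\qquad\sum_{c\text{ child of }v:\ t\in I_c}W_c\le\frac a8W_v(t). \tag{8}$$

The first bound follows by comparison with an integral. For the second, note that $\tau_v(\max I_c)\ge\max\{\tau_v(t),|I_c|\}$. Hence

$$W_c\le c_aW_v(t)\min\{|I_c|/\tau_v(t),\ \tau_v(t)/|I_c|\}^a.$$

There is at most one such child of each dyadic length, so the last factor sums to at most $2/(1-2^{-a})\le4/a$.

A *plan* consists of the following nonnegative variables:

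- sales $u_v(t)$ and stocks $s_v(t)$ for $t\in\mathcal L_v$, taken to be zero at other times;
- a toll $z_I$ for each interval $I$;
- a scalar $h$.

Write $X_v(t)=\sum_{t'\le t}u_v(t')$, $u_v(I)=\sum_{t\in I}u_v(t)$ and $Z(t)=\sum_{I\ni t}z_I^2$. The root has supply $b_o(t)=1$. A child $c$ of $v$ has supply

$$b_c(t)=\min\Big\{1,\ \frac2{|I_c|}\sum_{t'\in I_c,\ t'<t}s_v(t')\Big\}.$$

A plan is feasible if

$$X_v(t)+s_v(t)\le b_v(t)\quad(t\in\mathcal L_v),\qquad\beta u_v(I)\le z_I\le\beta\quad(\text{all }v,I),$$

and

$$h\le\sqrt{1-Z(t)}+2\sum_vs_v(t)\qquad(t\in[T]). \tag{9}$$

Note that $Z(t)\le1/2$. The feasible plans form a compact convex set. With $r=(u,z,h)\in\mathbb R^n$, define

$$f(x)=\max_{\text{feasible plans}}\Big\{\langle x,r\rangle+10\sum_v\sum_{t\in\mathcal L_v}W_v(t)X_v(t)+h-\tfrac12\|r\|^2\Big\}. \tag{10}$$

This is the conjugate of a closed $1$-strongly convex function of $r$ with bounded domain. So $f$ is convex, $1$-smooth and Lipschitz, and $\nabla f(x)$ is the optimal $r$. The zero plan shows that $f\ge0$.

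Assign *level* $t$ to the coordinate $u_v(t)$, level $\max I$ to $z_I$, and level $T+1$ to $h$. Let $\Pi_k$ be the projection onto the coordinates of level at most $k$.

**Lemma C.1.** *Let $k\in[T]$ and $x=\Pi_{k-1}x$. Every optimal plan has no stock at times $t\ge k$ and no sales at times $t>k$. Moreover,*

$$\|\nabla f(x)-\Pi_k\nabla f(x)\|\le1.$$

*Proof.* Take an optimal plan. For $t\in\mathcal L_v$ with $t\ge k$, let $\Delta_v(t)=b_v(t)-X_v(t)\ge s_v(t)$. Let $E=\sum W_v(t)\Delta_v(t)$, summed over these pairs. Since rates are at least one, $\sum\Delta_v(t)\le E$.

Modify the plan so that it sells everything at time $k$:

- Add $\Delta_v(k)$ to $u_v(k)$ whenever $k\in\mathcal L_v$.
- Delete all later sales, and all stocks at times $t\ge k$.
- Replace $z_I$ by $\min\{\beta,z_I+\beta E\}$ for every $I\ni k$.
- Replace $h$ by $\max\{0,h-3E\}$.

For $t\ge k$ in $\mathcal L_v$, the new supply and the new cumulative sales both equal $b_v(k)$. The toll constraints hold. Both $\|z\|^2$ and each $Z(t)$ increase by at most $E$, so the right side of (9) decreases by at most $3E$. The new plan is therefore feasible. Only coordinates of level at least $k$ have changed, so $\langle x,r\rangle$ is unchanged.

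The double sum in (10) increases by

$$E-\sum_c\sum_{t\in\mathcal L_c,\ t\ge k}W_c(t)\big(b_c(t)-b_c(k)\big).$$

If $v$ is the parent of $c$, then $b_c(t)-b_c(k)\le\frac2{|I_c|}\sum_{t'\in I_c,\,t'\ge k}\Delta_v(t')$. By (8), the subtracted term is at most $\frac4a\cdot\frac a8E=E/2$. The objective thus gains at least $5E$.

It loses at most $E$ through $\frac12\|u\|^2$, at most $E/2$ through $\frac12\|z\|^2$, and at most $3E$ through $h$. Optimality forces $E=0$.

So there is no stock from time $k$ on. Supplies are then constant from time $k$ on, and there are no later sales. Optimality also forces $z_I=0$ whenever $\min I>k$. The nonzero coordinates of level above $k$ are therefore among $h$ and the tolls $z_I$ with $I\ni k$. By (9) at time $k$, we have $h^2+Z(k)\le1$. ∎

For $x=0$ and $k=1$, the lemma shows that only the root has any supply. Hence

$$f(0)\le\Delta_0:=11T^{1+7a},\qquad\|\nabla f(0)\|^2\le2. \tag{11}$$

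**Lemma C.2.** *If $x=\Pi_{T-1}x$, then $\|\nabla f(x)\|^2>1+\eta_0$.*

*Proof.* Take an optimal plan. Working down the tree of lots, raise the stocks until $s_v(t)=b_v(t)-X_v(t)$ on $\mathcal L_v$. The plan remains feasible and optimal.

Let $t^*$ minimize the right side of (9). By Lemma C.1 with $k=T$, this minimum is at most one. Since $h-h^2/2$ increases on $[0,1]$, the optimal $h$ equals this minimum. Therefore

$$\sum_vs_v(t^*)<\frac12,\qquad\|r\|^2\ge1+\|u\|^2+\sum_{I\not\ni t^*}z_I^2. \tag{12}$$

Suppose that $\|r\|^2\le1+\eta_0$. We will find a lot with stock at least $1/2$ at time $t^*$.

*Step 1: A partition of time.* Call $I$ *heavy* if $u_v(I)>\theta$ for some $v$. Every interval containing a heavy interval is heavy. By (12), no singleton is heavy, and at most $\eta_0/(\theta\beta)^2\le aU$ heavy intervals miss $t^*$. In total there are at most $U+aU$ heavy intervals.

The maximal intervals that are not heavy partition $[T]$ into at most $2U$ cells $P_1<P_2<\cdots$. Let $t^*\in P_{i^*}$ and $J=\lceil i^*/m\rceil$. Put

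$$Q_0=I_o,\qquad Q_j=P_{jm}\quad(0<j<J),\qquad Q_J=P_{i^*}.$$

*Step 2: A chain of living lots.* Regard $I_o$ and $[T]$ as the two halves of one larger dyadic interval. For $j<J$, let $R_j$ be the smallest dyadic interval containing $Q_j$ and $Q_{j+1}$. Set

$$A_j=\log_2\frac{|R_j|}{|Q_j|},\qquad B_j=\log_2\frac{|R_j|}{|Q_{j+1}|}.$$

The $A_j-1$ intervals strictly between $Q_j$ and $R_j$ are heavy. They contain $Q_j$ and lie to the left of $Q_{j+1}$. So they miss $t^*$, and they are distinct for distinct $j$. Likewise, the $B_j-1$ intervals strictly between $Q_{j+1}$ and $R_j$ are heavy and distinct for distinct $j$. Hence

$$\sum_jA_j\le J+aU,\qquad\sum_jB_j\le J+2U.$$

Let $v_0=o$. For $0<j<J$, we want $v_j$ to be the child of $v_{j-1}$ with interval $Q_j$. Up to the end of $Q_{j+1}$, the age of $v_j$ is at most $|R_j|$. At those times,

$$W_{v_j}(t)\ge2^{-(1+a)A_j}W_{v_j},\qquad\text{and}\qquad W_{v_{j+1}}\ge c_a2^{-(1+a)A_j-aB_j}W_{v_j}.$$

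The total loss in $\log_2$ of the rate is at most

$$J\big(\log_2(1/c_a)+2\big)+4aU\le Jam+4aU\le7aU,$$

because $Jm\le2U+m\le3U$. Since $W_o=2^{7aU}$, all these rates are at least one. By induction, every $v_j$ with $j<J$ exists and is alive throughout $Q_{j+1}$.

*Step 3: Passing the stock along.* Suppose that $v_j$ has supply one after $Q_j$, as the root does. Its sales up to the end of $Q_{j+1}$ lie in at most $m+1$ cells. They total at most $(m+1)\theta=1/2$. So its stock is at least $1/2$ throughout $Q_{j+1}$. If $j+1<J$, this gives $v_{j+1}$ supply one after $Q_{j+1}$.

By induction, $s_{v_{J-1}}(t^*)\ge1/2$. This contradicts (12). ∎

### C.2. Proof of Theorem 2.4

Translate so that $x^0=0$.

**The instance.** Let $Q\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns, and let $\mu=\eta_0/(4\Delta_0)$. Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff, equal to one for $\|x\|\le B$ and zero for $\|x\|\ge2B$. We may take $\|\nabla\chi\|=O(1/B)$ and $\|\nabla^2\chi\|=O(1/B^2)$, independently of $d$. Define

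$$f_Q(x)=\frac\mu2\|x\|^2+\chi(x)f(Q^\top x).$$

Because $f$ is Lipschitz, the terms involving derivatives of $\chi$ in the almost-everywhere Hessian tend to zero uniformly as $B\to\infty$. Fix $B$ so large that:

- $f_Q$ is $2$-smooth and $(\mu/2)$-strongly convex;
- $\|\nabla f_Q(x)\|\ge2$ whenever $\|x\|\ge B$.

Convexity and (11) give $\langle\nabla f(\xi),\xi\rangle\ge-\Delta_0$ for all $\xi$. Hence, for $\|x\|\le B$,

$$\|\nabla f_Q(x)\|^2\ge\|\nabla f(Q^\top x)\|^2-\eta_0/2. \tag{13}$$

**The oracle.** Fix a small $\nu>0$. Let $k(x)\ge1$ be the least $k$ such that all coordinates of $Q^\top x$ of level at least $k$ have magnitude at most $\nu$. If $k(x)>T$, return the exact gradient. Otherwise put $\xi=\Pi_{k(x)-1}Q^\top x$ and return

$$g(x)=\mu x+f(\xi)\nabla\chi(x)+\chi(x)\,Q\,\Pi_{k(x)}\nabla f(\xi).$$

We have $\|\xi-Q^\top x\|\le\nu\sqrt n$. By Lemma C.1, the error is at most $\delta:=1+\eta_0/100$ when $\nu$ is small enough.

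**Progress of an algorithm.** Consider an algorithm making fewer than $T$ queries, and treat its output as query $T$. In an idealized run, answer query $k$ by the rule above, with $Q^\top x$ replaced by $\Pi_{k-1}Q^\top x$.

In that run, query $k$ depends only on the algorithm's seed and on the columns of level below $k$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-n$. If the query has norm at most $2B$, its inner product with such a column exceeds $\nu$ in magnitude with probability at most $4B^2/(\nu^2(d-n))$.

For large $d$, with probability at least $1-\eta_0/100$, this never happens. Queries of norm above $2B$ receive the answer $\mu x$ in both runs. On this event, the real and idealized runs therefore coincide.

Then either $\|\hat x\|\ge B$, or $Q^\top\hat x$ is within $\nu\sqrt n$ of the range of $\Pi_{T-1}$. For small $\nu$, Lemma C.2 and (13) give $\|\nabla f_Q(\hat x)\|^2\ge1+\eta_0/3$ in the second case. The choice of $B$ gives the same bound in the first. Consequently, for some fixed $Q$,

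$$\mathbb E\|\nabla f_Q(\hat x)\|\ge(1-\eta_0/100)\sqrt{1+\eta_0/3}\ge(1+\eta_0/10)\,\delta.$$

**Parameters.** By (11), $\|\nabla f_Q(0)\|\le2\delta$. The condition number is at most $4/\mu=176\,T^{1+7a}/\eta_0$. Choose the largest power of two $T$ for which this is at most $\kappa$. Since $(1+7a)\gamma<1$, we have $T>\kappa^\gamma$ and $U\ge m$ for all large $\kappa$. Rescaling the argument and the value of $f_Q$ gives any prescribed $L$ and $\delta$. The theorem holds with $\eta=\eta_0/10$. ∎
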